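\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uP}{\underline P}
\allowdisplaybreaks

\begin{document}
\title{When Is the Inflated Kolmogorov-Smirnov Confidence Band Distribution-Free?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One table of critical values serves the Kolmogorov-Smirnov band for all continuous distributions. When a simulation is driven by estimated input distributions, the band must be inflated, and its critical value is estimated by resampling. We ask for which simulation models a table survives. We answer this for continuous monotone models with any number of inputs, and for symmetric measurable models with one input. In both classes, the critical values are free of the input distributions if and only if the output is the lifetime of a coherent system whose components all come from a single input. Such models admit a band that is valid in finite samples and needs no resampling. For arbitrary models, we also ask when the limit law is Kolmogorov's law times a constant. The constant is bounded in terms of the probability that two runs sharing one draw give the same output, and we determine its exact range.
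\end{abstract}

\section{Introduction}

A simulation model is usually run with input distributions fitted to data. Its output then carries data noise as well as Monte Carlo noise; see \cite{BLS} for a survey. Chen, Lam and Liu \cite{CLL} construct a confidence band for the whole output distribution function that accounts for both. Their inflated Kolmogorov-Smirnov (KS) statistic converges to the supremum of a Brownian bridge plus an independent Gaussian process, whose covariance depends on the model and on the unknown inputs. They estimate this covariance by nested subsampling, extending \cite{LQ}.

The classical KS statistic needs no such step, because it is distribution-free. Birnbaum and Rubin \cite{BR} studied the structure of statistics with this property. For empirical distributions of $U$-statistic type, the Gaussian limit goes back to Silverman \cite{Si}, and the associated KS tests are calibrated under a given null family \cite{Ni}. In measurement theory, the nonconstant continuous functions that commute with all increasing changes of scale are known to be max-min polynomials \cite{Ov,Ma}. These are the lifetimes of coherent systems \cite{BES}. That characterization assumes an invariance of the function itself. We know of no result that recovers a model from the law of its KS statistic.

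Our main result does so. Coherent systems built from a single input are distribution-free at every sample size, which is elementary. We prove that there are no other examples, even asymptotically, among continuous monotone models or among symmetric models. The first class contains the single-server queue of \cite{CLL} and stochastic activity networks. The second contains all $U$-statistic kernels with continuous output, with no smoothness or monotonicity required. For every other model in these classes, a band that is asymptotically exact at all levels and budget ratios must adapt its critical value to the inputs.

The difficulty is that the law of a Gaussian supremum says little about the covariance. We extract two numbers from its upper tail: the variance and the local roughness of the input noise at the output median. For monotone models, we then test the model with inputs spread over many scales and contaminated by a small distant component. Constancy of the two numbers becomes a differential equation, which is incompatible with any departure from a coherent system. For symmetric models, Ramsey theory supplies one input law under which the model resembles an order statistic. A local maximality property makes the resemblance exact and carries it to all input laws.

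Our second result concerns a weaker shortcut, in the spirit of design effects in survey sampling \cite{RS}: using the classical table with an effective number of runs. For arbitrary measurable models we find exactly which inflation factors can occur. A factor larger than one requires ties between runs that share a draw.

Section \ref{sec:problem} formulates the problem. Sections \ref{sec:free} and \ref{sec:factor} state the two results. Section \ref{sec:tech} describes the main technical steps, Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes. Quoted results and all proofs are in the Appendix.

\medskip\noindent{\bf Notations.} $I(\cdot)$ is an indicator and $[k]=\{1,\dots,k\}$. $BB$, $BB_1$ and $BB_2$ are independent standard Brownian bridges. ``Null'' and ``a.e.''\ refer to Lebesgue measure.

\section{From Classical to Inflated Critical Values}\label{sec:problem}

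\subsection{The Inflated Statistic}

We use the finite-horizon model of \cite{CLL}. There are $m$ input distributions $\uP=(P_1,\dots,P_m)$, with $P_i$ on an open interval $J_i$. The output is
\[
Y=h(\mathbf X_1,\dots,\mathbf X_m),\qquad \mathbf X_i=(X_i(1),\dots,X_i(T_i)),
\]
where $h$ is measurable, all draws are independent, and $X_i(j)\sim P_i$. Put $T=\sum_iT_i$ and $Q(t,\uP)=\PP(Y\le t)$. Given $n_i$ observations of each input, we make $R$ runs from the empirical input distributions. Let $\hat Q$ be the empirical distribution function of their outputs, and let
\[
KS=\sqrt R\,\sup_t|\hat Q(t)-Q(t,\uP)|.
\]

Suppose $Q(\cdot,\uP)$ is continuous, so that $U=Q(Y,\uP)$ is uniform. Let $n$ be the average data size, and let $n_i/n\to\beta_i>0$ and $R/n\to\gamma^2\in(0,\infty)$. Theorem 1 of \cite{CLL}, written on the scale of $U$, states that $KS$ converges in law to
\begin{equation}\label{D}
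D_\gamma=\sup_{0\le u\le1}|BB(u)+\gamma G(u)|.
\end{equation}
Here $G$ is a centered Gaussian process independent of $BB$, with covariance
\begin{equation}\label{C}
\begin{aligned}
C(u,v)&=\sum_{i=1}^m\beta_i^{-1}\EE[g_i(u,X_i(1))\,g_i(v,X_i(1))],\\
g_i(u,x)&=\sum_{j=1}^{T_i}\big(\PP(U\le u\mid X_i(j)=x)-u\big).
\end{aligned}
\end{equation}
The $g_i$ are the influence functions. We write $V(u)=C(u,u)$ and keep the $\beta_i$ fixed throughout.

\subsection{Distribution-Free Critical Values}

Let $q_{1-\alpha}(\gamma,\uP)$ be the $(1-\alpha)$-quantile of $D_\gamma$. The inflated band is $\hat Q\pm q_{1-\alpha}(\gamma,\uP)/\sqrt R$. Without input uncertainty, $D_0$ has Kolmogorov's law whatever the inputs are.

Let $\mathcal P$ be the set of all $m$-tuples of absolutely continuous input distributions. We call the model \emph{distribution-free} if $q_{1-\alpha}(\gamma,\uP)$ is constant on $\mathcal P$ for every $\alpha$ and $\gamma$. The table may depend on $h$, which the modeler knows.

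\section{Characterization of Distribution-Free Models}\label{sec:free}

\subsection{Main Idea: Coherent Systems}

The following assumption makes $Q(\cdot,\uP)$ continuous for every $\uP\in\mathcal P$.

\begin{assumption}[Continuous output]\label{a:cont}
Every level set of $h$ is null.
\end{assumption}

\begin{definition}
The model has \emph{system form} if, for some input $i$, some measurable $\varphi:J_i\to\mathbb R$ and some nonempty family $\mathcal F$ of nonempty subsets of $[T_i]$,
\begin{equation}\label{sys}
h=L\big(\varphi(x_i(1)),\dots,\varphi(x_i(T_i))\big)\ \text{ a.e.},\qquad L(z)=\max_{B\in\mathcal F}\min_{j\in B}z_j.
\end{equation}
\end{definition}

Thus $Y$ is the lifetime of a system whose components have lifetimes $\varphi(X_i(j))$ and whose path sets form $\mathcal F$. Let $S$ be the distribution function of $L$ at independent uniform variables. It is a polynomial on $[0,1]$. Since $L$ commutes with the probability integral transform, the classical argument applies.

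\begin{proposition}\label{p:suff}
Suppose Assumption \ref{a:cont} and \eqref{sys} hold. For every $\uP\in\mathcal P$,
\[
D_\gamma\overset d=\sup_{0\le\theta\le1}\big|BB_1(S(\theta))+\gamma\beta_i^{-1/2}S'(\theta)BB_2(\theta)\big|.
\]
If \eqref{sys} holds everywhere, then the law of $KS$ depends only on $L$, $n_i$ and $R$.
\end{proposition}

In the latter case the quantiles of $KS$ can be tabulated once with uniform inputs. The resulting band is valid at every sample size.

\subsection{Main Theoretical Guarantees}

We prove the converse under either of two assumptions.

\begin{assumption}[Monotone model]\label{a:mono}
The function $h$ is continuous. For each $i$, it is either nondecreasing in all draws of input $i$ or nonincreasing in all of them.
\end{assumption}

\begin{assumption}[Symmetric model]\label{a:sym}
We have $m=1$, and $h$ is invariant under permutations of its arguments.
\end{assumption}

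\begin{theorem}\label{t:main}
Suppose Assumption \ref{a:cont} and one of Assumptions \ref{a:mono} and \ref{a:sym} hold. If the model does not have system form, then there is $\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0)$ and every sufficiently small $\alpha$, depending on $\gamma$, the critical value $q_{1-\alpha}(\gamma,\uP)$ is not constant on $\mathcal P$.
\end{theorem}

\begin{corollary}\label{c:main}
Suppose Assumption \ref{a:cont} holds.
\begin{enumerate}
\item[(a)] A monotone model is distribution-free if and only if \eqref{sys} holds everywhere with $\varphi$ continuous and strictly monotone. In that case $KS$ is distribution-free at every sample size.
\item[(b)] A symmetric model is distribution-free if and only if, for some $k$ and some measurable $\varphi$, $h$ equals a.e.\ the $k$-th smallest of $\varphi(x(1)),\dots,\varphi(x(T))$.
\end{enumerate}
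\end{corollary}

Some structural assumption is needed, as an example in Section \ref{sec:ex} shows.

\section{Inflation by a Single Factor}\label{sec:factor}

Now fix any measurable model and any inputs for which $Q(\cdot,\uP)$ is continuous. If $D_\gamma\overset d=cD_0$, then the inflated band is, at all levels, the classical band for $R/c^2$ runs. We determine the possible values of $c$.

Let $Y$ and $Y^{(i)}$ be the outputs of two runs that share one draw of input $i$. The shared draw is placed at independent, uniformly chosen positions in the two runs, and all other draws are independent. Define
\[
\vartheta=\sum_{i=1}^m\frac{T_i^2}{\beta_i}\,\PP(Y=Y^{(i)}),\qquad
\vartheta_{\max}=\max_i\frac{T_i^2}{\beta_i(2T_i-1)}.
\]

\begin{theorem}\label{t:factor}
Let $\gamma>0$. We always have $\vartheta\le\vartheta_{\max}$. If $D_\gamma\overset d=cD_0$, then
\[
1\le c^2\le1+\gamma^2\vartheta.
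\]
Conversely, if $T\ge2$, every $c^2\in[1,1+\gamma^2\vartheta_{\max}]$ occurs for some model with horizons $T_1,\dots,T_m$.
\end{theorem}

The upper endpoint is attained when every draw carries a priority and an independent label, and the output is the label of the draw with the highest priority. This is the min-wise hashing rule of \cite{Br}. For one input with a long horizon, $\vartheta_{\max}$ is about $T/2$, half of what the Efron-Stein inequality allows.

If $\vartheta=0$ and $V(1/2)>0$, no factor works. Indeed, the theorem forces $c=1$, whereas $D_\gamma$ has a heavier tail than $D_0$ by (A1) in Appendix \ref{app:quoted}.

\section{Main Technical Developments}\label{sec:tech}

\subsection{What the Tail Reveals}

Put $K=\sum_iT_i^2/\beta_i$. By Jensen's inequality, every covariance \eqref{C} satisfies
\begin{equation}\label{class}
G(0)=G(1)=0,\qquad \EE(G(u)-G(v))^2\le K|u-v|.
\end{equation}
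The covariances satisfying \eqref{class} form a uniformly compact set, by the Arzel\`a-Ascoli theorem. On this set the law of \eqref{D} depends continuously on $C$, by Kolmogorov's tightness criterion. Let $\mathcal C_h$ be the uniform closure of the covariances arising from $\uP\in\mathcal P$.

Call $C$ \emph{regular} if, near $(1/2,1/2)$, it agrees on $\{u\le v\}$ with a real-analytic function $C^+$. Its \emph{roughness} is then $\kappa(u)=(\partial_1C^+-\partial_2C^+)(u,u)$. Equivalently,
\[
\EE(G(v)-G(v'))^2=(\kappa(u)+o(1))|v-v'|\quad\text{as }v,v'\to u.
\]
Call $C$ and $\tilde C$ \emph{separated} if, for every sufficiently small $\gamma>0$, the ratio $\PP(D_\gamma>r)/\PP(\tilde D_\gamma>r)$ tends to a limit in $[0,\infty]\setminus\{1\}$ as $r\to\infty$.

\begin{lemma}\label{l:tail}
Let $C$ and $\tilde C$ satisfy \eqref{class}. They are separated if $V(1/2)\ne\tilde V(1/2)$, or if both are regular and $\kappa(1/2)\ne\tilde\kappa(1/2)$.
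\end{lemma}

\subsection{Monotone Models}

\begin{proposition}\label{p:mono}
Suppose Assumptions \ref{a:cont} and \ref{a:mono} hold. If $V(1/2)$ is constant on $\mathcal C_h$, and $\kappa(1/2)$ is constant on the regular elements of $\mathcal C_h$, then \eqref{sys} holds everywhere with $\varphi$ continuous and strictly monotone.
\end{proposition}

When one input is spread over widely separated scales just above a point, a monotone model behaves like a coherent system. We add a distant value with probability $\eps$. If the system treats this value like an ordinary draw on the same side of the threshold, nothing changes at the median. Otherwise we show that $V(1/2)/\kappa(1/2)^2$ must vary with $\eps$.

\subsection{Symmetric Models}

Here the variance at the median suffices.

\begin{proposition}\label{p:sym}
Suppose Assumptions \ref{a:cont} and \ref{a:sym} hold. If $V(1/2)$ is constant on $\mathcal P$, then $h$ equals a.e.\ an order statistic of $\varphi(x(1)),\dots,\varphi(x(T))$ for some measurable $\varphi$.
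\end{proposition}

Fix $k\in[T]$. Let $N_A$ be the number of draws in a set $A$, and call $f_A=I(N_A\ge k)$ a \emph{$k$-count}. For a symmetric $f$ put $\mathcal V(f)=T^2\Var(\EE[f\mid X(1)])$. If $P(A)=\theta$, then
\[
\EE f_A=S(\theta):=\PP(\mathrm{Bin}(T,\theta)\ge k),\qquad
\mathcal V(f_A)=\mathcal W(\theta):=S'(\theta)^2\theta(1-\theta).
\]
Let $\theta_k$ solve $S(\theta_k)=1/2$.

\begin{lemma}\label{l:stab}
There is $\delta>0$, depending only on $T$, with the following property under any input law. Let $f$ be a symmetric indicator with $\EE f=1/2$ and $\EE|f-f_{A_0}|\le\delta$ for some $A_0$. Then $\mathcal V(f)\le\mathcal W(\theta_k)$, with equality only if $f$ is a.s.\ a $k$-count.
\end{lemma}

The functional $\mathcal V$ is a continuous version of the degree variance of a uniform hypergraph. Its global maximization is the Ahlswede-Katona problem \cite{AK,Le}. Lemma \ref{l:stab} is a local statement, and it holds for every $k$.

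\section{Examples}\label{sec:ex}

\emph{Networks.} Give the edges of a finite acyclic network i.i.d.\ positive weights. The bottleneck capacity between two nodes has system form, so its band can be tabulated. The length of the longest path is continuous and monotone. It does not have system form if some path between the nodes has two or more edges, so it is then not distribution-free. Neither is the lifetime of a series system whose two components come from different inputs.

\emph{The queue of \cite{CLL}.} The average sojourn time of the first ten customers satisfies Assumptions \ref{a:cont} and \ref{a:mono} and depends on both inputs. Hence it is not distribution-free. It is strictly increasing in each service time, so its conditional law given one draw has no atoms, and $\vartheta=0$. Also $V(1/2)>0$, because a monotone event with vanishing influence functions is trivial. Thus no effective number of runs reproduces the limit law, for any $\uP\in\mathcal P$ and any $\gamma>0$.

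\emph{An exceptional model.} On $(0,1)^2$, with one input, let $h(x_1,x_2)=x_1+2I(x_1>x_2)$. Increasing changes of the input scale preserve the order of the outputs, so this model is distribution-free. It does not have system form, and it satisfies neither Assumption \ref{a:mono} nor Assumption \ref{a:sym}.

\section{Conclusion and Discussion}\label{sec:concl}

Among monotone or symmetric models, the KS band stays distribution-free under input uncertainty exactly for coherent systems built from one input. For arbitrary models, inflation by a constant is possible only within the range in Theorem \ref{t:factor}.

Two questions remain open. We have not classified the distribution-free models that are neither monotone nor symmetric, and the last example shows that the list is longer there. Also, Theorem \ref{t:main} uses small $\gamma$ and small $\alpha$. It does not exclude a model whose critical value happens to be constant at one particular pair $(\gamma,\alpha)$.

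\appendix
\section{Results Quoted from the Literature}\label{app:quoted}

Let $Z$ be a continuous centered Gaussian process on $[0,1]$, with variance function $\sigma^2$, maximal variance $M>0$ and $\|Z\|=\sup|Z|$.

\begin{enumerate}
\item[(A1)] As $r\to\infty$, $r^{-2}\log\PP(\|Z\|>r)\to-1/(2M)$. The distribution function of $\|Z\|$ is log-concave, hence continuous in the interior of the set where it is positive \cite{Bog}.

\item[(A2)] Suppose $\EE(Z(u)-Z(v))^2=O(|u-v|)$. Suppose $\sigma^2$ has a unique maximizer $u_0\in(0,1)$ and is smooth near it, with second derivative $-b<0$ at $u_0$. Suppose also that $\EE(Z(u)-Z(v))^2\sim\rho|u-v|$ as $u,v\to u_0$, with $\rho>0$. Then
\[
\PP(\|Z\|>r)\sim\rho\sqrt{2/(Mb)}\;e^{-r^2/(2M)}.
\]
The one-sided version, with half this constant, is \cite[Theorem D.3]{Pi} with variance exponent $2$ and correlation exponent $1$. Crossing both $r$ and $-r$ has negligible probability by the tail estimate in (A1), applied to the field $Z(u)-Z(v)$, whose maximal variance is less than $4M$.

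\item[(A3)] Increasing the covariance of $Z$ in the positive semidefinite order decreases $\PP(\|Z\|\le r)$ (Anderson's inequality \cite{Bog}). Under a centered Gaussian law, the probability of a finite intersection of symmetric convex sets is at least the product of their probabilities \cite{Ro}. For a Brownian motion $W$, as $r\to0$,
\[
-r^2\log\PP\Big(\sup_{[0,s]}|W|\le r\Big)\to\frac{\pi^2s}8,\qquad -r^2\log\PP(D_0\le r)\to\frac{\pi^2}8 .
\]

\item[(A4)] (Leeb's canonical ordering theorem; see \cite{Re}.) For all $T$ and $N$ there is $N'$ with the following property. Given any linear order on the $T$-subsets of $[N']$, there is an $N$-subset on which the order is lexicographic. Here subsets are written as increasing tuples, the coordinates are read in some fixed order, and each is read in a fixed direction.

\item[(A5)] For an integer $0\le k\le T$, both $\PP(\mathrm{Bin}(T,k/T)\ge k)$ and $\PP(\mathrm{Bin}(T,k/T)\le k)$ exceed $1/2$ \cite{JS}.
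\end{enumerate}

\section{Proofs}

\subsection{Proofs of Proposition \ref{p:suff}, Lemma \ref{l:tail} and Theorem \ref{t:main}}

\begin{proof}[Proof of Proposition \ref{p:suff}]
By Assumption \ref{a:cont}, the level sets of $\varphi$ are null. So $\varphi(X_i(1))$ has a continuous distribution function $\Phi$, and $\xi=\Phi(\varphi(X_i(1)))$ is uniform. Almost surely, $\varphi(X_i(1))\le t$ is equivalent to $\xi\le\Phi(t)$ for all $t$. Hence $Q(t,\uP)=S(\Phi(t))$. By the chain rule, the influence function at level $S(\theta)$ is $S'(\theta)(I(\xi\le\theta)-\theta)$ for input $i$, and zero for the other inputs. This gives the limit law.

If \eqref{sys} holds everywhere, apply the same transformation to each observation. A run has $Y\le t$ exactly when $L$, evaluated at the transformed observations, is at most $\Phi(t)$. Since $\Phi$ takes every value in $(0,1)$, $KS$ equals the statistic for uniform data and $\varphi(x)=x$.
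\end{proof}

\begin{proof}[Proof of Lemma \ref{l:tail}]
Put $\tau=\gamma^2$. The process $BB+\gamma G$ has variance $u(1-u)+\tau V(u)$. Let $M(\tau)$ be its maximum. Every maximizer lies within $\sqrt{K\tau}$ of $1/2$, so
\[
M(\tau)=\tfrac14+\tau V(\tfrac12)+o(\tau).
\]
With (A1), this proves the first assertion.

Now let $C$ be regular. For small $\tau$ the maximizer $u_\tau$ is unique and solves $1-2u+\tau V'(u)=0$. By (A2),
\[
\PP(D_\gamma>r)\sim\sqrt{2\Lambda(\tau)/M(\tau)}\;e^{-r^2/(2M(\tau))},\qquad
\Lambda(\tau)=\frac{(1+\tau\kappa(u_\tau))^2}{2-\tau V''(u_\tau)}.
\]
Both $M$ and $\Lambda$ extend analytically to a neighborhood of $\tau=0$. If two regular covariances give different pairs $(M,\Lambda)$, the pairs differ at every small $\tau>0$, and the covariances are separated. It remains to show that $(M,\Lambda)$ determines $\kappa(1/2)$.

Below, $\kappa$, $V'$ and $V''$ are evaluated at $1/2$. From $M'(\tau)=V(u_\tau)$ and the equation for $u_\tau$ we get
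\[
M''(0)=\tfrac12V'^2,\qquad M'''(0)=\tfrac34V'^2V'',\qquad \Lambda'(0)/\Lambda(0)=2\kappa+\tfrac12V''.
\]
If $M''(0)\ne0$, these determine $V''$ and then $\kappa$. If $M''(0)=0$, then $u_\tau=1/2$, and $\Lambda$ is the rational function $(1+\tau\kappa)^2/(2-\tau V'')$. It has no finite zero if $\kappa=0$, and otherwise its only finite zero is $-1/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} and Corollary \ref{c:main}]
Suppose the conclusion of the applicable one of Propositions \ref{p:mono} and \ref{p:sym} fails. This is so, in particular, if the model does not have system form. By Lemma \ref{l:tail}, $\mathcal C_h$ then contains a separated pair $C,\tilde C$.

Fix a small $\gamma$, and suppose $q_{1-\alpha}(\gamma,\uP)=q$ for all $\uP\in\mathcal P$. By Anderson's inequality, $q$ is at least the corresponding quantile of $D_0$, so it is large when $\alpha$ is small. By (A1) and the continuity of the law of $D_\gamma$ in $C$,
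\[
\PP(D_\gamma>q)=\PP(\tilde D_\gamma>q)=\alpha.
\]
For small $\alpha$ this contradicts separation. This proves the theorem and the ``only if'' parts of the corollary. The rest is Proposition \ref{p:suff}.
\end{proof}

\subsection{Proof of Proposition \ref{p:mono}}

Replacing some inputs by their negatives, we may assume that $h$ is nondecreasing. For $a\in\prod_iJ_i$, let $H(a)$ be the value of $h$ when all draws of each input $i$ equal $a_i$. By Assumption \ref{a:cont}, $H$ increases strictly when all its coordinates do.

Call $(a,i)$ \emph{active} if increasing $a_i$ by any positive amount strictly increases $H$. If $H$ is nonconstant on a segment in direction $i$, then the last point at which it takes its initial value is active in that direction. So active pairs exist. Fix one, and put $t_0=H(a)$.

\medskip\noindent\emph{Step 1: the local system.}
Choose an input $i'$, possibly equal to $i$, and a value $w\in J_{i'}\setminus\{a_{i'}\}$. Let $B$ be a set of positions of input $i$ and $E$ a set of positions of input $i'$, with $B$ and $E$ disjoint. Let $x^{B,E}(y,w)$ be the argument of $h$ that equals $y$ on $B$, $w$ on $E$, and the corresponding coordinate of $a$ elsewhere. Define
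\[
f_w(B,E)=I\big(h(x^{B,E}(y,w))\le t_0\text{ for some }y>a_i\big),\qquad f(B)=f_w(B,\emptyset).
\]
The function $f$ is nonincreasing and does not depend on $w$. Also $f(\emptyset)=1$ and $f([T_i])=0$. We distinguish three cases:
\[
\text{(I) } i'=i,\ w>a_i;\qquad \text{(II) } i'=i,\ w<a_i;\qquad \text{(III) } i'\ne i.
\]
Put $f^0(B,E)=f(B\cup E)$ in case (I), and $f^0(B,E)=f(B)$ otherwise. Monotonicity gives $f_w\le f^0$ if $w>a_{i'}$, and $f_w\ge f^0$ if $w<a_{i'}$. We claim that
\begin{equation}\label{claim}
f_w=f^0.
\end{equation}
The function $f_w$ is nonincreasing in $w$ and has finitely many possible forms, so it is locally constant outside a finite set of $w$. An exceptional $w$ lies between two nonexceptional values on the same side of $a_{i'}$. It therefore suffices to prove \eqref{claim} when $f_w$ is constant on an interval $[w,w+\eta]\subset J_{i'}\setminus\{a_{i'}\}$.

\medskip\noindent\emph{Step 2: input laws that realize it.}
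Choose $y_1>a_i$ such that $h(x^{B,E}(y_1,w+\eta))\le t_0$ whenever $f_w(B,E)=1$. In case (I), also take $y_1<w$. For $l=1,\dots,N$, make the following choices in turn.
\begin{itemize}
\item Take $z_l\in(a_i,y_l)$, and $t_l$ with
\[
t_0<t_l<\min\{h(x^{B,E}(z_l,w)):f_w(B,E)=0\}.
\]
\item By continuity, take $\delta_l>0$, decreasing in $l$, with the following property. Whenever $f_w(B,E)=1$, raising the coordinates of $x^{B,E}(y_1,w+\eta)$ outside $B\cup E$ by at most $\delta_l$ keeps $h\le t_l$.
\item Take $y_{l+1}\in(a_i,\min\{z_l,a_i+\delta_l\})$.
\end{itemize}
Let input $i$ be the equal mixture of the uniform laws on the intervals $[z_l,y_l]$. Let every other input $j$ be uniform on $[a_j,a_j+\delta_N]$. Finally, mix the law of input $i'$ with the uniform law on $[w,w+\eta]$, giving the latter weight $\eps$. We take $\delta_N$ small enough that the components are disjoint and lie in the domain.

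Call draws from $[w,w+\eta]$ \emph{distant}. Call draws of input $i$ from the first $l$ intervals \emph{high}, and those from the other $N-l$ intervals \emph{low}. By construction and monotonicity,
\begin{equation}\label{event}
I(Y\le t_l)=f_w(\text{high positions},\ \text{distant positions})\quad\text{a.s.}
\end{equation}

Let $\chi_\theta$ indicate that a draw of input $i$ is low in cases (I) and (III), and low or distant in case (II). Let $\theta$ be its mean. As $l$ varies, $\theta$ runs over a grid of mesh at most $1/N$. Let $\chi$ indicate that a draw is distant.

The mean of \eqref{event} is a polynomial $F(\theta,\eps)$ that does not depend on $N$. With $f^0$ in place of $f_w$, the mean would be $S(\theta):=F(\theta,0)$ in all three cases. We have $S(0)=0$, $S(1)=1$ and $S'>0$ on $(0,1)$, because $f$ is monotone and nonconstant. Put $\theta_0=S^{-1}(1/2)$. For small $\eps$ there is an analytic function $\phi$ with
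\[
F(\phi(\eps),\eps)=\tfrac12,\qquad\phi(0)=\theta_0,\qquad\phi'=-F_\eps/F_\theta.
\]

By the chain rule, the influence functions of \eqref{event} consist of $F_\theta\cdot(\chi_\theta-\theta)$ for input $i$ and $F_\eps\cdot(\chi-\eps)$ for input $i'$. Put $\rho(\theta)=-\eps\theta$, $\eps(1-\theta)$ and $0$ in cases (I), (II) and (III), respectively. In the first two cases this is the covariance of $\chi_\theta$ and $\chi$. For grid points $\theta\le\bar\theta$, with bars denoting evaluation at $\bar\theta$, formula \eqref{C} gives
\begin{equation}\label{cov}
C(F,\bar F)=\frac{F_\theta\bar F_\theta\,\theta(1-\bar\theta)+F_\theta\bar F_\eps\,\rho(\theta)+F_\eps\bar F_\theta\,\rho(\bar\theta)}{\beta_i}+\frac{F_\eps\bar F_\eps\,\eps(1-\eps)}{\beta_{i'}}.
\end{equation}
Fix a small $\eps>0$, and let $N\to\infty$ along a subsequence on which the covariances converge. The limit belongs to $\mathcal C_h$ and satisfies \eqref{cov} for all $\theta\le\bar\theta$ near $\phi(\eps)$. It is therefore regular.

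\medskip\noindent\emph{Step 3: proof of \eqref{claim}.}
Only the first term of \eqref{cov} has a kink on the diagonal. Since $du=F_\theta\,d\theta$, it gives $\kappa(1/2)=F_\theta(\phi,\eps)/\beta_i$. With $b=\beta_i/\beta_{i'}$, we obtain
\begin{equation}\label{ode}
\frac{V(1/2)}{\beta_i\,\kappa(1/2)^2}=\phi(1-\phi)-2\rho(\phi)\phi'+b\,\eps(1-\eps)\phi'^2.
\end{equation}
By hypothesis, the right side is constant for small $\eps>0$.

Suppose $f_w\ne f^0$. Every pair $(B,E)$ has positive probability near $\theta_0$. So for small $\eps>0$ we have $F<S$ there if $w>a_{i'}$, and $F>S$ if $w<a_{i'}$. Hence
\[
\phi(\eps)=\theta_0+c\,\eps^r+O(\eps^{r+1})
\]
for some integer $r\ge1$, where $c$ is nonzero and has the sign of $w-a_{i'}$. The coefficient of $\eps^r$ in \eqref{ode} is
\[
\begin{aligned}
c\,\big(1+2(r-1)\theta_0\big)+c^2I(r=1)&\quad\text{in case (I)},\\
-c\,\big(1+2(r-1)(1-\theta_0)\big)+c^2I(r=1)&\quad\text{in case (II)}.
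\end{aligned}
\]
Both are positive, which is a contradiction.

In case (III), $z=\phi-1/2$ is a nonconstant algebraic function, and $b\,\eps(1-\eps)z'^2-z^2$ is constant. Differentiating gives
\[
b\,\eps(1-\eps)z''+b\,(\tfrac12-\eps)z'=z.
\]
This equation persists under analytic continuation. At infinity, $z$ has a Puiseux expansion with leading term $c'\eps^s$, where $c'\ne0$ and $s$ is rational. Comparing the coefficients of $\eps^s$ gives $-bs^2=1$, which is impossible. This proves \eqref{claim}.

\medskip\noindent\emph{Step 4: one level set.}
Apply \eqref{claim} in case (III), with $E$ all positions of input $i'$. Let $a'$ be $a$ with $a_{i'}$ replaced by $w$. Taking $B=\emptyset$ gives $H(a')\le t_0$. Taking $B=[T_i]$ shows that any increase of the $i$-th coordinate of $a'$ raises $H$ above $t_0$. By continuity, $H(a')=t_0$. So $(a',i)$ is active, with the same $t_0$ and the same $f$. Repeating this, we may move all coordinates of $a$ other than $a_i$ arbitrarily.

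At any such base point, apply cases (I) and (II).
\begin{itemize}
\item If $f(B)=1$, then $f_w(\emptyset,B)=1$ for all $w>a_i$. So $h\le t_0$ when input $i$ equals $w$ on $B$ and $a_i$ elsewhere.
\item If $f(B)=0$, then $f_w(B,B^c)=0$ for all $w<a_i$. So $h>t_0$ when input $i$ equals any $y>a_i$ on $B$ and $w$ elsewhere.
\end{itemize}
Put $\mathcal F_{a_i}=\{B:f(B)=0\}$. By monotonicity, for every argument $x$ of $h$,
\begin{equation}\label{level}
h(x)>t_0\iff\{j:x_i(j)>a_i\}\in\mathcal F_{a_i}.
\end{equation}

\medskip\noindent\emph{Step 5: all level sets.}
The set in \eqref{level} is nonempty, proper, and depends on input $i$ only. Two such sets for different inputs cannot be nested, so all active pairs have the same $i$. Hence $H(a)=\varphi(a_i)$ for a continuous, strictly increasing $\varphi$. Every $(a,i)$ is then active, and \eqref{level} holds with $t_0=\varphi(a_i)$ for every $a_i\in J_i$.

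The family $\mathcal F_s$ decreases with $s$, as we see by testing \eqref{level} on arguments that are large on $B$ and small elsewhere. Suppose some $B$ belongs to $\mathcal F_s$ for $s<s_0$ but not for $s>s_0$, where $s_0\in J_i$. By \eqref{level}, $h=\varphi(s_0)$ on the open set where $x_i(j)>s_0$ on $B$ and $x_i(j)<s_0$ elsewhere. This contradicts Assumption \ref{a:cont}.

So $\mathcal F_s=\mathcal F$ does not depend on $s$. Now \eqref{level} says that $h(x)>\varphi(s)$ if and only if $L(x_i)>s$. Therefore $h(x)=\varphi(L(x_i))$, which is \eqref{sys}. \qed

\subsection{Proofs of Lemma \ref{l:stab} and Proposition \ref{p:sym}}

\begin{proof}[Proof of Lemma \ref{l:stab}]
All constants depend only on $T$. Let $p_j(\theta)$ be the probabilities of $\mathrm{Bin}(T-1,\theta)$, and let $\bar p(\theta)=\sum_{j\ge k}p_j(\theta)$. If $P(A)=\theta$, then
\[
\EE[f_A\mid X(1)=x]=\bar p(\theta)+p_{k-1}(\theta)I(x\in A),\qquad S'(\theta)=Tp_{k-1}(\theta).
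\]
By (A5), $k-1<T\theta_k<k$. So $k-1$ is the unique mode of $\mathrm{Bin}(T-1,\theta_k)$. Hence there is $c\in(0,1/4]$ such that $p_j(\theta)\le(1-c)p_{k-1}(\theta)$ for all $j\ne k-1$ and all $\theta$ near $\theta_k$.

Define
\[
A=\big\{x:\EE[f\mid X(1)=x]>\bar p(\theta_k)+\tfrac12p_{k-1}(\theta_k)\big\},
\]
and put $\theta=P(A)$, $p=p_{k-1}(\theta)$, $d=f-f_A$ and $\Delta=\EE|d|$. As $\delta\to0$ we have $P(A_0)\to\theta_k$. Markov's inequality then gives $P(A\triangle A_0)\to0$, so $\Delta\to0$. All these limits are uniform. Since $\EE d=S(\theta_k)-S(\theta)$, we have $\theta-\theta_k=O(\Delta)$.

Put $e(x)=\EE[d\mid X(1)=x]$ and $\omega=|2N_A-2k+1|\ge1$. By symmetry,
\[
\mathcal V(f)=\mathcal W(\theta)+2Tp\,\EE[d\,(N_A-T\theta)]+T^2\Var(e(X(1))).
\]
We have $d\le0$ on $\{N_A\ge k\}$ and $d\ge0$ elsewhere. Hence
\[
2\EE[d\,(N_A-T\theta)]=-\EE[|d|\omega]+(2k-1-2T\theta)\,\EE d.
\]
Direct differentiation gives $\mathcal W'(\theta)=S'(\theta)^2(2k-1-2T\theta)$. So the term containing $\EE d$ contributes $\mathcal W'(\theta)(\theta_k-\theta)+O(\Delta^2)$, and
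\begin{equation}\label{expand}
\mathcal V(f)\le\mathcal W(\theta_k)-Tp\,\EE[|d|\omega]+T^2\EE e(X(1))^2+O(\Delta^2).
\end{equation}

We claim that, for small $\delta$,
\begin{equation}\label{point}
e(x)^2\le(1-c)\,p\,\EE[|d|\omega\mid X(1)=x].
\end{equation}
Let $x\notin A$. The definition of $A$ gives $e(x)\le3p/4$, which proves \eqref{point} if $e(x)\ge0$. If $e(x)<0$, let $b_j$ be the conditional probability, given $X(1)=x$, that $d=-1$ and $N_A=k+j$, for $j\ge0$. Then $b_j\le p_{k+j}(\theta)\le(1-c)p$, and $\omega=2j+1$ on this event. So
\[
e(x)^2\le\Big(\sum_jb_j\Big)^2=\sum_jb_j\Big(b_j+2\sum_{j'<j}b_{j'}\Big)\le(1-c)\,p\sum_j(2j+1)b_j,
\]
which proves \eqref{point}. For $x\in A$ we have $e(x)\ge-3p/4$, and the same argument applies to the events $\{d=1,\ N_A=k-1-j\}$. These have conditional probabilities at most $p_{k-2-j}(\theta)$.

Let $A'=\{x:|e(x)|>\eta\}$, so that $P(A')\le\Delta/\eta$. Use $e^2\le\eta|e|$ outside $A'$ and \eqref{point} on $A'$. Since $N_{A'}\le1+\binom{N_{A'}}2$ and $\omega\le2T$,
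\begin{align*}
T^2\EE e(X(1))^2&\le T^2\eta\Delta+(1-c)Tp\,\EE[|d|\omega N_{A'}]\\
&\le T^2\eta\Delta+(1-c)Tp\,\EE[|d|\omega]+O(\Delta^2/\eta^2).
\end{align*}
Substituting in \eqref{expand} gives
\[
\mathcal V(f)-\mathcal W(\theta_k)\le-(cTp-T^2\eta)\Delta+O(\Delta^2/\eta^2).
\]
Choose $\eta$ small and then $\delta$ small. The right side is then negative unless $\Delta=0$, in which case $f=f_A$ a.s.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:sym}]
Here $\beta_1=1$. For $P\in\mathcal P$, let $t_P$ be a median of the output and put $f^P=I(h\le t_P)$. By hypothesis, $\mathcal V(f^P)=V(1/2)$ does not depend on $P$.

\medskip\noindent\emph{Step 1: one input law.}
Given $N$, take $N'$ from (A4). For a.e.\ choice of $N'$ points in $J_1$, every $T$-tuple of distinct points is a point of approximate continuity of $h$. By Assumption \ref{a:cont}, we may also require that disjoint $T$-subsets have different values of $h$.

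Order the $T$-subsets by the value of $h$, breaking ties arbitrarily. By (A4), we can select $N$ points, label them $1,\dots,N$, and find $k$ with the following property. Of two disjoint $T$-subsets, the one whose $k$-th smallest label is smaller has the smaller value of $h$. Passing to a subsequence, we may assume that $k$ does not depend on $N$.

Let $P^N$ be the equal mixture of uniform laws on intervals of a common small radius around the selected points. Let $\ell$ be the $k$-th smallest label used in a run. Two independent runs use $2T$ distinct labels with probability $1-O(1/N)$. By approximate continuity, a sufficiently small radius therefore gives
\[
\PP\big(I(Y'<Y)\ne I(\ell'<\ell)\big)=O(1/N).
\]
So the uniform variable $U=\PP(Y'<Y\mid Y)$ is within $O(1/N)$ in $L^1$ of $\PP(\ell'<\ell\mid\ell)$, which is a nondecreasing function of $\ell$. Consequently $f^{P^N}$ is within $o(1)$ in $L^1$ of an indicator $I(\ell\le l)$, and this indicator is a $k$-count.

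Since $\mathcal V$ is Lipschitz in $L^1$ on indicators, the constant value of $V(1/2)$ is $\mathcal W(\theta_k)$. By Lemma \ref{l:stab}, $f^{P^N}$ is $P^N$-a.s.\ a $k$-count for large $N$.

\medskip\noindent\emph{Step 2: all input laws.}
Suppose $f^P=f_A$ a.s.\ under $P$. Let $P'\in\mathcal P$ be within total variation distance $\delta/(2T)$ of $P$. The two median events are nested, so under $P'$,
\[
\EE|f^{P'}-f^P|=|Q(t_P,P')-\tfrac12|\le\delta/2,\qquad \EE|f^P-f_A|\le\delta/2.
\]
By Lemma \ref{l:stab}, $f^{P'}$ is a.s.\ a $k$-count under $P'$. Moving along mixtures in finitely many steps, we obtain this for every law in $\mathcal P$.

\medskip\noindent\emph{Step 3: all thresholds.}
Let $\mathcal T$ be the set of all output medians for input laws with positive density. It is an interval, by mixing two such laws and applying the intermediate value theorem. For $t\in\mathcal T$ we have $I(h\le t)=f_{A_t}$ a.e., where neither $A_t$ nor its complement is null. The sets $A_t$ increase with $t$ up to null sets. Indeed, if $t<t'$ and $A_t\setminus A_{t'}$ were not null, taking all draws in this set would give $t'<h\le t$.

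Let $t^*=\sup\mathcal T$, and let $A^*$ be the essential union of the $A_t$. Then $I(h\le t^*)=f_{A^*}$ a.e., by Assumption \ref{a:cont}. If the complement of $A^*$ were not null, a positive density with nearly all its mass there would have output median above $t^*$. So $h\le t^*$ a.e. In the same way, $h\ge\inf\mathcal T$ a.e.

Set $A_t=J_1$ for $t$ above $\mathcal T$ and $A_t=\emptyset$ for $t$ below it. Define $\varphi(x)=\inf\{t\in\mathbb Q:x\in A_t\}$, and let $\varphi_{(k)}$ be the $k$-th smallest of the $\varphi(x(j))$. For every rational $t$, up to null sets,
\[
\{\varphi_{(k)}<t\}\subset\{h\le t\}\subset\{\varphi_{(k)}\le t\}.
\]
Hence $h=\varphi_{(k)}$ a.e. Since $h$ is finite, $\varphi$ is finite a.e.
\end{proof}

\subsection{Proof of Theorem \ref{t:factor}}

\noindent\emph{Step 1: the bound $\vartheta\le\vartheta_{\max}$.}
This step adapts the feasibility argument for auctions in \cite{Bor} and the Cauchy-Schwarz bound on expected maxima in \cite{HD}. Let $\nu_{i,x}$ be the conditional law of $Y$ given that a draw of input $i$, at a uniformly chosen position, equals $x$. Let $a_i(x)$ be the total mass of its atoms. Then $\PP(Y=Y^{(i)})\le\EE a_i^2$. It suffices to prove
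\[
\Sigma:=\sum_i(2T_i-1)\,\EE a_i^2\le1.
\]

Say that a draw of input $i$ with value $x$ \emph{pins} the run if $Y$ is an atom of $\nu_{i,x}$. For fixed $y$, $\EE\nu_{i,X_i(1)}(\{y\})=\PP(Y=y)=0$. Sets of atoms are countable, so those of two independent draws are a.s.\ disjoint. Thus at most one draw pins a run.

Give a draw of input $i$ with value $x$ the score $(2T_i-1)a_i(x)/T_i$. The expected score of the pinning draw, taken as zero if there is none, equals $\Sigma$. So $\Sigma$ is at most the expected largest score.

Break ties between scores with independent uniform marks. Let $b_i$ be the probability that a specified draw of input $i$ ranks first in the run, given its value and mark. Then
\[
\Sigma\le\sum_i(2T_i-1)\,\EE[a_ib_i].
\]
Now consider a pool with $2T_j-1$ independent draws of each input $j$. A specified draw of input $i$ ranks first in this pool with conditional probability at least $b_i^2$, because it has at most twice as many competitors from each input. Hence $\sum_i(2T_i-1)\EE b_i^2\le1$. The Cauchy-Schwarz inequality gives $\Sigma\le\sqrt\Sigma$, as required.

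\medskip\noindent\emph{Step 2: the bounds on $c$.}
Anderson's inequality gives $c\ge1$. For the upper bound we estimate small ball probabilities by Gaussian correlation, as in \cite{Li}. Let $Z=BB+\gamma G$ and $U^{(i)}=Q(Y^{(i)},\uP)$. Define the symmetric positive measure
\[
\mu=\mathrm{Law}(U,U)+\gamma^2\sum_i\frac{T_i^2}{\beta_i}\,\mathrm{Law}(U,U^{(i)}).
\]
Its marginals are multiples of Lebesgue measure. Since $Y$ is a.s.\ a function of $U$, its mass on the diagonal is $1+\gamma^2\vartheta$.

Let $\psi$ be a step function supported on an interval $J=(u_J,v_J]$. By \eqref{C} and the inequality $2xy\le x^2+y^2$,
\[
\Var\Big(\int\psi\,dZ\Big)\le\iint\psi(u)\psi(v)\,\mu(du,dv)\le\int_J\psi(u)^2\,\mu(du\times J).
\]
So on $J$ the covariance of $Z-Z(u_J)$ is dominated by that of a time-changed Brownian motion with total time $\mu(J\times J)$.

Partition $(0,1]$ into dyadic intervals of equal length, and fix $\eta\in(0,1)$. By the correlation and Anderson inequalities in (A3),
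\[
\PP(D_\gamma\le r)\ge\prod_J\PP(|Z(u_J)|\le\eta r)\;\prod_J\PP\Big(\sup_{[0,\,\mu(J\times J)]}|W|\le(1-\eta)r\Big).
\]
The first product decays only polynomially as $r\to0$. Therefore
\[
\limsup_{r\to0}\,-r^2\log\PP(D_\gamma\le r)\le\frac{\pi^2}{8(1-\eta)^2}\sum_J\mu(J\times J).
\]
Let $\eta\to0$ and refine the partition. The right side tends to $\pi^2(1+\gamma^2\vartheta)/8$. If $D_\gamma\overset d=cD_0$, the left side is $\pi^2c^2/8$. Hence $c^2\le1+\gamma^2\vartheta$.

\medskip\noindent\emph{Step 3: every value occurs.}
Let input $i$ attain $\vartheta_{\max}$, and let $p\in[0,1]$. Take all inputs uniform on $(0,1)$. Split the digits of each draw into four independent uniform variables $(\xi,\ell,\zeta,\zeta')$.

If the sum of the $\zeta$'s over all $T$ draws, modulo one, is at most $p$, output the label $\ell$ of the draw of input $i$ with the largest $\xi$. Otherwise output the sum of all the $\zeta'$'s modulo one. The output is uniform.

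Since $T\ge2$, the two sums remain independent and uniform given any one draw, and they are independent of all the $\xi$'s and $\ell$'s. Hence $g_j=0$ for $j\ne i$, and
\[
g_i(u,x)=p\,T_i\,\xi^{T_i-1}\big(I(\ell\le u)-u\big).
\]
By \eqref{C}, $C(u,v)=p^2\vartheta_{\max}(\min\{u,v\}-uv)$. So $BB+\gamma G$ is a Brownian bridge multiplied by $(1+\gamma^2p^2\vartheta_{\max})^{1/2}$, and varying $p$ gives the whole range. \qed

\end{document}
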